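# Sharp Fluctuation Bounds for Viscosity Methods Involving Generalized Pseudo-contractive Mappings in Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sahu, Wong and Yao extended viscosity approximation from contractions to generalized $\Phi$-pseudo-contractive mappings $A$. We determine the cost of this extension, measured by the worst-case number of $\varepsilon$-jumps of the viscosity path, for a single continuous pseudo-contraction on a closed convex subset of a Hilbert unit ball. For continuous $A$ and $\Phi(t)=\eta t^2$, $0<\eta\le1$, this number is $\exp((\pi+o(1))/(\eta\varepsilon))$, whereas it is $O(\varepsilon^{-2})$ for constant $A$. The same asymptotics hold for their hybrid iteration with suitable power-type parameters. The lower bound applies to every convergent method whose iterates depend continuously on the constraint mapping. If $A$ has modulus of continuity $w$, then, under monotonicity and normalization conditions on $\Phi$ and $w$, we bound the logarithm of the number of jumps above and below by integrals of $w/\Phi$.

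**2020 Mathematics Subject Classification**: 47H09, 47J20, 47J25.

**Key words and phrases**: Generalized $\Phi$-pseudo-contractive mapping, variational inequality, viscosity approximation, number of fluctuations, triangular truncation.

## 1 Introduction

A variational inequality over a fixed point set is usually solved by regularization. Let $C$ be a closed convex subset of a real Hilbert space $H$, let $A,T:C\to C$, and put $\mathcal F=I-A$. With $F(T)$ denoting the fixed point set of $T$, the task is to

$$\text{find } y^*\in F(T) \text{ such that } \langle \mathcal Fy^*,v-y^*\rangle\ge0 \text{ for all } v\in F(T). \tag{1.1}$$

One approaches $y^*$ along the *viscosity path*

$$y_b=bAy_b+(1-b)Ty_b,\qquad b\downarrow0. \tag{1.2}$$

The convergence can be arbitrarily slow. A quantity that can be bounded independently of $T$ is the number of *$\varepsilon$-jumps*, that is, of non-overlapping parameter intervals across which the path moves by more than $\varepsilon$. For constant $A$ the following estimate is classical.

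**Theorem 1.1** (Halpern [9]; see also Kohlenbach [10]) *Let $C$ have finite diameter $d$, let $T$ be nonexpansive, and let $A\equiv u$. Then*
$$\|y_b-y_{b'}\|^2\le\|y_{b'}-u\|^2-\|y_b-u\|^2,\qquad 0<b'<b<1.$$
*Hence the path makes at most $d^2/\varepsilon^2$ $\varepsilon$-jumps.*

Moudafi [17] allowed $A$ to be a contraction, and Yamada [19] treated Lipschitzian strongly monotone operators $\mathcal F$. Sahu, Wong and Yao [18] dropped the Lipschitz condition altogether. In their theorems on (1.2), $A$ is only a continuous generalized $\Phi$-pseudo-contractive mapping with bounded range. Building on Bruck [4], they also proposed the hybrid iteration

$$x_{n+1}=(1-\lambda_n(1+\theta_n))x_n+\lambda_nTx_n+\lambda_n\theta_nAx_n \tag{1.3}$$

for uniformly continuous $\phi$-strongly pseudo-contractive $A$.

The quantitative results known to us do not reach this class. Rates of metastability have been obtained for constant $A$ [10, 12, 13], for Yamada's method [14], and for Meir–Keeler contractions [11]. Related work on Galerkin solutions over nested subspaces bounds sums of $N$ squared increments by $O(N^{1-\delta})$, which gives polynomial jump counts; see Feischl [6] and Gantumur [8] for linear operators, and Feischl and Niederkofler [7] for nonlinear ones. In all of these results the operator playing the role of $\mathcal F$ is Lipschitzian.

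In this paper we show that a uniform bound exists without any Lipschitz condition, and we find its size. Let $C$ lie in the unit ball, let $T$ be continuous and pseudo-contractive, and let $A$ be continuous with $\mathcal F$ being $\eta$-strongly monotone, $0<\eta\le1$. Our main result is that the largest possible number $\mathcal N_\eta(\varepsilon)$ of $\varepsilon$-jumps of (1.2) satisfies

$$\lim_{\varepsilon\to0}\varepsilon\log\mathcal N_\eta(\varepsilon)=\frac\pi\eta. \tag{1.4}$$

For generalized $\Phi$-pseudo-contractive mappings with modulus of continuity $w$, the corresponding number satisfies

$$2^{-13}\int_{16\varepsilon}^{1/16}\frac{w(t)}{\Phi(t)}\,dt\ \le\ \log\bigl(1+\mathcal N_{\Phi,w}(\varepsilon)\bigr)\ \le\ 2^{8}\int_{\varepsilon/16}^{1/4}\frac{w(t)}{\Phi(t)}\,dt \tag{1.5}$$

for $\varepsilon<2^{-8}$. Here we assume that $\Phi(t)/t^2$ is nondecreasing and at most $1/8$, that $w(t)/t$ is nonincreasing, and that $\min\{300t,2\}\le w(t)\le2$. Within this range of $\Phi$ and $w$, the count is polynomial in $1/\varepsilon$ exactly under Yamada's hypotheses.

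The upper bounds are proved in Section 3. In Section 4 we construct the examples. In each of them $T$ is a finite convex combination of metric projections, as in the image recovery application of [18, Section 5]. They apply to every convergent method that depends continuously on $T$, so no such modification of (1.2) or (1.3) can improve the lower bounds. Section 5 applies the results to the iteration (1.3) and to individual problems.

The exponential growth comes from the logarithmic norm of triangular truncation, found by Kwapień and Pełczyński [15], with sharp asymptotics $\pi^{-1}\log n$ given in [1]. We use their phenomenon in Lemma 2.4. The limit (1.4) needs a separate argument, because only neighbouring points are assumed to be $\varepsilon$ apart, while the diameter of the path can be much larger than $\varepsilon$.

## 2 Preliminaries

Throughout, $H$ is a real Hilbert space and $C$ is a nonempty closed convex subset of its closed unit ball. The imaginary unit is written $\mathrm i$.

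### 2.1 Mappings and jumps

A mapping $T:C\to C$ is *pseudo-contractive* if $I-T$ is monotone. Let $\Phi:[0,\infty)\to[0,\infty)$ be strictly increasing with $\Phi(0)=0$. A mapping $A:C\to C$ is *generalized $\Phi$-pseudo-contractive* if $\mathcal F=I-A$ satisfies

$$\langle\mathcal Fx-\mathcal Fy,x-y\rangle\ge\Phi(\|x-y\|),\qquad x,y\in C.$$

The $\phi$-strongly pseudo-contractive mappings of [18] correspond to $\Phi(t)=t\phi(t)$. When $\Phi(t)=\eta t^2$ we call $A$ *$\eta$-strongly pseudo-contractive*.

A *problem* is a triple $(C,A,T)$ in which $A,T:C\to C$ are continuous, $T$ is pseudo-contractive and $A$ is generalized $\Phi$-pseudo-contractive. For every problem and every $b\in(0,1)$, equation (1.2) has a unique solution $y_b\in C$ [18, Proposition 3.1(a)].

A *modulus* is a nondecreasing function $w:(0,2]\to(0,2]$ such that $w(t)/t$ is nonincreasing and $w(t)\ge t$. We say that $A$ *admits* $w$ if $\|Ax-Ay\|\le w(\|x-y\|)$ for $x\ne y$. Every $A$ admits $w\equiv2$.

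For a family $(x_s)$ with linearly ordered indices, its *number of $\varepsilon$-jumps* $N_\varepsilon(x)$ is the supremum of all $N$ for which there are indices

$$s_1<t_1\le s_2<t_2\le\dots\le s_N<t_N\quad\text{with}\quad\|x_{s_k}-x_{t_k}\|>\varepsilon\quad(1\le k\le N).$$

For $0<\eta\le1$, let $\mathcal N_\eta(\varepsilon)$ be the supremum of $N_\varepsilon(y)$ over the paths of all problems, in all Hilbert spaces, with $\eta$-strongly pseudo-contractive $A$. Let $\mathcal N_{\Phi,w}(\varepsilon)$ be the supremum over the problems in which $A$ is generalized $\Phi$-pseudo-contractive and admits $w$.

### 2.2 Chains

A finite sequence $y_0,\dots,y_n$ in $C$ is a *chain* for $A$ if

$$\langle\mathcal Fy_i,y_j-y_i\rangle\ge0\qquad\text{whenever } i<j.$$

Equivalently, each $y_i$ solves the variational inequality for $\mathcal F$ on $\operatorname{conv}\{y_i,\dots,y_n\}$. Repeated points are allowed, and subsequences of chains are chains. The *gap* of a chain is $\max_{i,j}\langle\mathcal Fy_i,y_i-y_j\rangle$. It lies in $[0,4]$.

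**Lemma 2.1** *For every problem and all $1>b_0\ge\dots\ge b_n>0$, the points $y_{b_0},\dots,y_{b_n}$ form a chain. If $A$ is $\eta$-strongly pseudo-contractive and $b>b'$, then, with $\theta=b/(1-b)$ and $\theta'=b'/(1-b')$,*

$$\|y_b-y_{b'}\|\le\frac2\eta\min\Bigl\{\frac\theta{\theta'}-1,\ \frac1{b'}-\frac1b\Bigr\}. \tag{2.1}$$

*Proof.* Equation (1.2) reads $(I-T)y_b=-\theta\mathcal Fy_b$. For $b>b'$ put $y=y_b$ and $y'=y_{b'}$. Monotonicity of $I-T$ gives $\langle\theta\mathcal Fy-\theta'\mathcal Fy',y'-y\rangle\ge0$, and so

$$(\theta-\theta')\langle\mathcal Fy,y'-y\rangle\ge\theta'\langle\mathcal Fy'-\mathcal Fy,y'-y\rangle\ge\theta'\Phi(\|y-y'\|)\ge0.$$

This proves the first assertion. It also gives (2.1), since $\|\mathcal Fy\|\le\min\{2,2/\theta\}$. □

### 2.3 Some known results

**Lemma 2.2** (Bruck [3]) *If $T_1,T_2:C\to C$ are nonexpansive and have a common fixed point, then $F((1-\alpha)T_1+\alpha T_2)=F(T_1)\cap F(T_2)$ for $0<\alpha<1$.*

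The next lemma is a variant of the extension theorems of Debrunner and Flor [5] and Minty [16]. We include the usual minimax proof because we need the condition on the range.

**Lemma 2.3** *Let $\dim H<\infty$, $\sigma>0$ and $k\ge0$. Suppose that finitely many pairs $(y_i,a_i)\in H\times H$ satisfy*

$$\sigma\|a_i-a_j\|^2+\langle a_i-a_j,y_i-y_j\rangle\le k\|y_i-y_j\|^2.$$

*Then there is a Lipschitzian mapping $A:H\to\operatorname{conv}\{a_i\}$ with $Ay_i=a_i$ whose whole graph satisfies this inequality.*

*Proof.* Fix $y\in H$ and consider the convex functions

$$q_i(a)=\sigma\|a-a_i\|^2+\langle a-a_i,y-y_i\rangle-k\|y-y_i\|^2.$$

For a probability vector $(\lambda_i)$ put $\bar a=\sum\lambda_ia_i$ and $\bar y=\sum\lambda_iy_i$. Then $\sum_i\lambda_iq_i(\bar a)$ equals

$$\frac12\sum_{i,j}\lambda_i\lambda_j\bigl(\sigma\|a_i-a_j\|^2+\langle a_i-a_j,y_i-y_j\rangle-k\|y_i-y_j\|^2\bigr)-k\|y-\bar y\|^2\le0.$$

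By the minimax theorem, some $a\in\operatorname{conv}\{a_i\}$ has $q_i(a)\le0$ for all $i$. Thus $(y,a)$ can be added to the data. Repeat this along a countable dense set. The inequality implies a Lipschitz bound depending only on $\sigma$ and $k$, so we can finish by continuity. □

We also need the standard dyadic factorization of the triangular matrix (cf. [15]).

**Lemma 2.4** *For every integer $m\ge1$ there are a Euclidean space, a skew-adjoint operator $J$ on it with $\|J\|\le1$, and unit vectors $x_j$ $(0\le j<2^m)$ such that, for $i\ne j$,*

$$\langle x_i,x_j\rangle\ge0,\qquad\|x_i-x_j\|\ge1,\qquad\langle Jx_i,x_j\rangle=\frac{\operatorname{sgn}(j-i)}{2m}.$$

*Proof.* Number the leaves of the binary tree of depth $m$ from left to right. Let $u_j$ and $v_j$ be the indicator vectors of the sets of internal nodes at which the route to leaf $j$ turns left and right, respectively. Then $\|u_j\|^2+\|v_j\|^2=m$, and $\langle u_i,v_j\rangle$ equals $1$ for $i<j$ and $0$ otherwise. With orthonormal vectors $e_j$, take $x_j=(2m)^{-1/2}(u_j,v_j,\sqrt m\,e_j)$ and $J(u,v,e)=(-v,u,0)$. □

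## 3 Upper bounds

We shall add up the inequalities defining a chain, with a weight $c_h$ depending on the difference $h$ of the indices. The following lemma supplies the weights.

**Lemma 3.1** *Let $U\ge2$ and $0<\kappa\le1$, and put*

$$r=\frac{1-\kappa}{1+\kappa},\qquad p(z)=\frac{(1+r)(1-z)}{2(1-rz)}.$$

*There are numbers $c_h\ge0$ $(h\ge1)$ with*

$$\sum_hc_h\le U^2+\frac{\pi^2}4,\qquad\sum_hhc_h=\frac{\pi\cosh U}{2\kappa}, \tag{3.1}$$

*such that $g(z)=\sum_hc_h(1-z^h)$ satisfies*

$$\operatorname{Re}g(z)\ge\frac{(\operatorname{Im}g(z))^2}{\pi^2}+\Bigl(U^2+\frac{\pi^2}4\Bigr)|p(z)|^2,\qquad|z|=1. \tag{3.2}$$

*Proof.* For $\operatorname{Re}s>-1$ define

$$f(s)=2\int_0^\infty\log\Bigl(1+\frac s{\cosh x}\Bigr)dx.$$

Then $f(0)=0$ and $f'(0)=\pi$. The elementary integral $\int_0^\infty(\cosh x+\cosh\zeta)^{-1}dx=\zeta/\sinh\zeta$ shows that $f(\cosh\zeta)$ has derivative $2\zeta$. Evaluating at $\zeta=\mathrm i\pi/2$, we get

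$$f(\cosh\zeta)=\zeta^2+\frac{\pi^2}4,\qquad|\operatorname{Im}\zeta|\le\frac\pi2. \tag{3.3}$$

Since $1-2p(z)=(z-r)/(1-rz)$, the function $p$ maps the closed unit disc onto the disc $|p-\frac12|\le\frac12$, and $\operatorname{Re}p=|p|^2$ on the unit circle. Put $g(z)=f(p(z)\cosh U)$. This function is analytic near the closed unit disc, and $g(1)=0$.

All Taylor coefficients of $p$ of positive degree are nonpositive. For $\lambda>0$ we can therefore write $1+\lambda p(z)=(1+\lambda p(0))(1-\omega(z))$, where $\omega$ has nonnegative coefficients and $\omega(1)<1$. Hence $\log(1+\lambda p)$, and consequently $g$, has nonpositive coefficients in positive degrees. Thus $g(z)=\sum c_h(1-z^h)$ with $c_h\ge0$. Moreover $\sum c_h=g(0)\le f(\cosh U)$ and $\sum hc_h=-g'(1)$. As $p'(1)=-1/(2\kappa)$, this gives (3.1).

Let $|z|=1$, and write $s=p(z)\cosh U=\cosh(v+\mathrm i\vartheta)$ with $v\ge0$ and $|\vartheta|\le\pi/2$. With $\Lambda=\frac12\cosh U\ge1$ we have $|s-\Lambda|=\Lambda$. Hence

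$$2\cosh v=|s-1|+|s+1|\le(2\Lambda-1)+(2\Lambda+1)=2\cosh U,$$

so $v\le U$. The product formula $\cosh\zeta=\prod_{k\ge1}\bigl(1+4\zeta^2/((2k-1)^2\pi^2)\bigr)$ shows both that $\cos\vartheta\le1-4\vartheta^2/\pi^2$ and that $(v^2+\pi^2/4)/\cosh v$ decreases for $v\ge0$. By (3.3),

$$\begin{aligned}
\operatorname{Re}f(s)-\frac{(\operatorname{Im}f(s))^2}{\pi^2}&=\Bigl(v^2+\frac{\pi^2}4\Bigr)\Bigl(1-\frac{4\vartheta^2}{\pi^2}\Bigr)\\
&\ge\frac{v^2+\pi^2/4}{\cosh v}\operatorname{Re}s\ \ge\ \Bigl(U^2+\frac{\pi^2}4\Bigr)\operatorname{Re}p(z).
\end{aligned}$$

This is (3.2). □

**Proposition 3.2** *Let $N\ge1$, and let $y_0,\dots,y_{2N-1}$ be a chain with gap at most $\Gamma$ such that $\|y_{2k}-y_{2k+1}\|\ge\varepsilon$ for $0\le k<N$. Suppose that the points $Ay_i$ lie in a ball of radius $R$, and that for some $\eta>0$ and $t\ge0$,*

$$\langle\mathcal Fy_i-\mathcal Fy_j,y_i-y_j\rangle\ge\eta(\|y_i-y_j\|^2-t^2)\qquad\text{for all } i,j. \tag{3.4}$$

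*Then, for all $U\ge2$ and $0<\kappa\le1$,*

$$\Bigl(U^2+\frac{\pi^2}4\Bigr)\Bigl(\frac{\varepsilon^2}{1+\kappa^2}-2t^2\Bigr)\le\frac{\pi^2R^2}{\eta^2}+\frac{\pi\Gamma\cosh U}{\eta\kappa N}. \tag{3.5}$$

*Proof.* Put $n=2N$ and read indices modulo $n$. Give $H^n$ the inner product $\frac1n\sum_i\langle u_i,v_i\rangle$, and let $S$ be the cyclic shift $(Su)_i=u_{i+1}$. Write $y=(y_i)$ and $a=(Ay_i-c)$, where $c$ is the centre of the given ball. Thus $\|a\|\le R$.

For $h\ge1$ and $0\le i<n$, inequality (3.4) gives

$$\langle\mathcal Fy_i+\mathcal Fy_{i+h},y_{i+h}-y_i\rangle\ge\eta(\|y_{i+h}-y_i\|^2-t^2)+2\langle\mathcal Fy_i,y_{i+h}-y_i\rangle.$$

The last term is nonnegative if $i+h<n$. For the remaining indices, of which there are at most $h$, it is at least $-2\Gamma$.

The average over $i$ of the left side is $\langle(\mathcal Fy_i)_i,(S^h-S^{-h})y\rangle$. The operator $S^h-S^{-h}$ is skew-adjoint and annihilates constant vectors, so this average equals $\langle a,(S^{-h}-S^h)y\rangle$. Therefore

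$$2\eta\langle y,(I-S^h)y\rangle\le\langle a,(S^{-h}-S^h)y\rangle+\eta t^2+\frac{2\Gamma h}n.$$

Multiply by the weights $c_h$ of Lemma 3.1 and sum. With $X=\frac12\|(g(S)-g(S)^*)y\|$ we obtain

$$2\eta\langle y,g(S)y\rangle\le2RX+\eta t^2\Bigl(U^2+\frac{\pi^2}4\Bigr)+\frac{\pi\Gamma\cosh U}{\kappa n}. \tag{3.6}$$

The complexification of $S$ is unitary, so (3.2) and the spectral theorem give

$$\langle y,g(S)y\rangle\ge\frac{X^2}{\pi^2}+\Bigl(U^2+\frac{\pi^2}4\Bigr)\|u\|^2,\qquad u:=p(S)y. \tag{3.7}$$

By the definition of $p$, we have $2(u_i-ru_{i+1})=(1+r)(y_i-y_{i+1})$. For even $i$, the Cauchy–Schwarz inequality now yields

$$(1+r)^2\varepsilon^2\le4(1+r^2)(\|u_i\|^2+\|u_{i+1}\|^2).$$

Summing over even $i$, we find

$$\|u\|^2\ge\frac{(1+r)^2\varepsilon^2}{8(1+r^2)}=\frac{\varepsilon^2}{4(1+\kappa^2)}. \tag{3.8}$$

Combine (3.6)–(3.8), use $2RX-2\eta X^2/\pi^2\le\pi^2R^2/(2\eta)$, and multiply by $2/\eta$. The result is (3.5). □

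**Theorem 3.3** *Let $(C,A,T)$ be a problem with $\eta$-strongly pseudo-contractive $A$. Suppose that the points $Ay_b$, for $b$ in some interval, lie in a ball of radius $R$, and that $\tau:=\pi R/(\eta\varepsilon)\ge1$. Then the number of $\varepsilon$-jumps of the path on that interval is at most*

$$\frac{4\sqrt\tau}{R\varepsilon}\cosh(\tau+1).$$

*In particular, $\limsup_{\varepsilon\to0}\varepsilon\log\mathcal N_\eta(\varepsilon)\le\pi/\eta$.*

*Proof.* By Lemma 2.1, the endpoints of $N$ jumps, listed by decreasing $b$, form a chain. Apply Proposition 3.2 with $t=0$, $\Gamma=4$, $\kappa=\tau^{-1/2}$ and $U=\tau+1$. We get

$$\tau(\tau+1)\varepsilon^2\le\tau^2\varepsilon^2+\frac{4\pi\sqrt\tau\cosh(\tau+1)}{\eta N},$$

which is the stated bound. For the whole path one can always take $R=1$. □

We remark that this bound involves neither the dimension nor a modulus of continuity of $A$ or $T$. As usual (see [2, Section 5]), it gives a rate of metastability for $(y_{b_n})$ whenever $(b_n)$ is monotone. Indeed, among any $\mathcal N_\eta(\varepsilon)+1$ non-overlapping intervals of indices, there is one on which the sequence oscillates by at most $\varepsilon$.

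To make use of a modulus, we apply Proposition 3.2 at every scale. Call a chain *$r$-small* if its diameter is at most $r$ and its gap is at most $6rw(r)$.

**Lemma 3.4** *Let $A$ be generalized $\Phi$-pseudo-contractive and admit the modulus $w$, and suppose $\Phi(t)\le t^2$ on $(0,2]$. Let $0<r\le1$ and $\tau(r)=rw(r)/\Phi(r/4)$. Then every $2r$-small chain can be cut into at most $e^{4\tau(r)}$ blocks of consecutive terms, each of which is $r$-small.*

*Proof.* Write $\tau=\tau(r)$ and note that $\tau\ge16$. Put $t=r/4$. Given $x,y\in C$ at distance $d$, cut the segment between them into $\lfloor d/t\rfloor$ pieces of length $t$ and a remainder. Adding the monotonicity inequalities of the pieces gives

$$\langle\mathcal Fx-\mathcal Fy,x-y\rangle\ge\Bigl\lfloor\frac dt\Bigr\rfloor\frac dt\,\Phi(t)\ge\frac{\Phi(t)}{t^2}(d^2-td)\ge\frac{\Phi(t)}{2t^2}(d^2-t^2).$$

So (3.4) holds with $\eta=\Phi(t)/(2t^2)$.

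We first reduce the diameter. Run through the chain, and open a new block whenever a point is farther than $r/2$ from the first point of the current block. Suppose that $L$ blocks arise. Each has diameter at most $r$, and their first points form a chain with consecutive distances greater than $r/2$. If $L\ge2$, apply Proposition 3.2 with

$$N=\lfloor L/2\rfloor,\quad\varepsilon=r/2,\quad\kappa=\tfrac12,\quad R=2w(r),\quad\Gamma=24rw(r),\quad U=\pi\tau+1.$$

These values of $R$ and $\Gamma$ are admissible because $w(2r)\le2w(r)$. We have $\varepsilon^2/(1+\kappa^2)-2t^2\ge t^2$, $R/\eta=t\tau$ and $\Gamma/\eta=48t^2\tau$. Thus (3.5) gives

$$(\pi\tau+1)^2\le\pi^2\tau^2+\frac{96\pi\tau\cosh(\pi\tau+1)}N.$$

Hence $N\le48\cosh(\pi\tau+1)$, and $L\le97\cosh(\pi\tau+1)$ in every case.

We next reduce the gap. Let $y_0,y_1,\dots$ be one of the blocks, and put $W=2rw(r)$ and $\ell_j=\langle\mathcal Fy_0,y_j\rangle$. Since $\|\mathcal Fy_i-\mathcal Fy_0\|\le r+w(r)\le2w(r)$,

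$$|\langle\mathcal Fy_i,y_i-y_j\rangle-(\ell_i-\ell_j)|\le W.$$

It follows that $\ell_j\ge\ell_i-W$ for $i<j$, and that $|\ell_i-\ell_j|\le\Gamma+W=13W$ for all $i,j$. The sequence $\ell_j^*=\max_{i\le j}\ell_i$ is nondecreasing and satisfies $\ell_j^*-W\le\ell_j\le\ell_j^*$. Cut the block according to the value of $\lfloor(\ell^*_j-\ell_0)/W\rfloor$. This gives at most $14$ smaller blocks. On each of them $|\ell_i-\ell_j|\le2W$, so its gap is at most $3W=6rw(r)$.

Finally, $14\cdot97\cosh(\pi\tau+1)\le e^{4\tau}$ for $\tau\ge16$. □

**Theorem 3.5** *Let $w$ be a modulus and let $\Phi(t)\le t^2$ on $(0,2]$. Then*

$$\log\bigl(1+\mathcal N_{\Phi,w}(\varepsilon)\bigr)\le2^8\int_{\varepsilon/16}^{1/4}\frac{w(t)}{\Phi(t)}\,dt,\qquad0<\varepsilon\le1.$$

*Proof.* The endpoints of $N$ jumps form a chain, and every chain is $2$-small. Choose $K$ with $2^{-K}\le\varepsilon<2^{1-K}$, and apply Lemma 3.4 successively with $r=1,\frac12,\dots,2^{-K}$. The resulting blocks have diameter at most $\varepsilon$, so there are at least $N+1$ of them. Hence

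$$\log(N+1)\le4\sum_{k=0}^K\tau(2^{-k}).$$

Since $w(r/8)\ge w(r)/8$, we have $\tau(r)\le64\int_{r/8}^{r/4}w(t)/\Phi(t)\,dt$. Summation completes the proof. □

## 4 Lower bounds for all stable methods

In this section $C$ is the closed unit ball of a finite-dimensional Hilbert space, and $A:C\to C$ is continuous and generalized $\Phi$-pseudo-contractive. For each nonexpansive $T:C\to C$ the set $F(T)$ is nonempty, compact and convex, and (1.1) has a unique solution $y^*(T)$.

A *stable method* for $A$ assigns to each nonexpansive $T:C\to C$ a sequence $(x_n(T))$ in $H$ such that

(M1) for each $n$, the point $x_n(T)$ depends continuously on $T$ in the uniform norm;

(M2) $x_n(T)\to y^*(T)$.

No restriction is placed on how the method uses $A$ or $T$.

**Lemma 4.1** *If $b_n\downarrow0$ in $(0,1)$, then $x_n(T)=y_{b_n}$ is a stable method.*

*Proof.* Let $\theta=b/(1-b)$, and let $y_b,y_b'$ correspond to $T,T'$. Subtracting the equations $(I-T)y_b+\theta\mathcal Fy_b=0$ and $(I-T')y'_b+\theta\mathcal Fy'_b=0$ gives $\theta\Phi(\|y_b-y_b'\|)\le2\|T-T'\|_\infty$. This proves (M1).

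The first equation also gives $\|y_b-Ty_b\|\le2\theta$, and $\langle\mathcal Fy_b,v-y_b\rangle\ge0$ for $v\in F(T)$. Thus every cluster point as $b\to0$ solves (1.1), and (M2) follows by compactness. □

**Proposition 4.2** *Let $z_0,\dots,z_N$ be a chain for $A$ and let $\varepsilon>0$. For every stable method there is a convex combination $T$ of $N+1$ metric projections onto nested polytopes in $C$ such that $N_\varepsilon(x(T))\ge N_\varepsilon(z)$.*

*Proof.* Let $P_k$ be the metric projection onto $D_k=\operatorname{conv}\{z_k,\dots,z_N\}$. Then $y^*(T)=z_k$ whenever $F(T)=D_k$. Fix $\delta>0$. We construct nonexpansive mappings $T_k$ with $F(T_k)=D_k$, and indices $n_0<n_1<\cdots$, such that

$$\|x_{n_j}(T_k)-z_j\|<\delta,\qquad0\le j\le k. \tag{4.1}$$

Take $T_0=P_0$ and choose $n_0$ by (M2). Given $T_{k-1}$, put $T_k=(1-\alpha)T_{k-1}+\alpha P_k$. By (M1), the inequalities (4.1) with $j<k$ hold if $\alpha>0$ is small enough. Lemma 2.2 gives $F(T_k)=D_k$, and (M2) then provides $n_k$.

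Jumps are defined by strict inequalities, so $T=T_N$ has the required property when $\delta$ is small. □

We remark that, by Lemma 2.1 and Proposition 4.2, for each such $A$ and each $\varepsilon$, no stable method has a smaller worst-case number of jumps than the viscosity path. It remains to construct long chains.

**Theorem 4.3** *Let $0<\eta\le1$ and $0<c<\pi$. For every sufficiently small $\varepsilon>0$ there is a Lipschitzian $\eta$-strongly pseudo-contractive self-mapping $A$ of a Euclidean unit ball with the following property. Every stable method for $A$ makes at least $\exp(c/(\eta\varepsilon))$ $\varepsilon$-jumps for some finite convex combination $T$ of metric projections. Consequently,*

$$\lim_{\varepsilon\to0}\varepsilon\log\mathcal N_\eta(\varepsilon)=\frac\pi\eta.$$

The dimension and the Lipschitz constant depend on $\varepsilon$.

*Proof.* Regard $\mathcal K=L^2((0,\infty),e^{-\xi}d\xi;\mathbb C)$ as a real Hilbert space. The unit vectors $E(s)=(\xi\mapsto e^{\mathrm is\xi})$, $s\in\mathbb R$, satisfy

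$$\langle E(s),E(s+h)\rangle=\frac1{1+h^2},\qquad\langle\mathrm iE(s),E(s+h)\rangle=\frac h{1+h^2}. \tag{4.2}$$

Fix $\delta\in(0,\frac14)$ and put

$$\eta'=(1+\delta)\eta,\qquad\rho=\frac{(1+\delta)\varepsilon}2,\qquad V=\frac{(1-\delta)^2\pi}{2\eta'\rho},\qquad N=\bigl\lfloor e^{(1-3\delta)V}\bigr\rfloor.$$

All asymptotic statements below refer to $\varepsilon\to0$ with $\delta$ and $\eta$ fixed. Let $\Omega=[0,(1-\delta)V]$. In $\mathcal K\oplus\mathcal K\oplus L^2(\Omega;\mathcal K)$ define, for $0\le j\le N$,

$$\begin{aligned}
y_j&=\Bigl((-1)^j\rho E(\delta j),\ \ \frac{2\rho^2}{\delta^3}E(j),\ \ u\mapsto\frac{\rho\sqrt V}{V-u}E(je^{\delta V-u})\Bigr),\\
s_j&=\Bigl(0,\ \ \delta\,\mathrm iE(j),\ \ u\mapsto\frac{1-\delta}{\sqrt V}\,\mathrm iE(je^{\delta V-u})\Bigr).
\end{aligned}$$

We shall arrange that $\mathcal Fy_j=\eta'y_j+s_j$. The first coordinate produces the jumps:

$$\|y_{j+1}-y_j\|^2\ge2\rho^2\Bigl(1+\frac1{1+\delta^2}\Bigr)\ge\frac{4\rho^2}{1+\delta^2}>\varepsilon^2. \tag{4.3}$$

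*The chain inequalities.* By (4.2), $\langle s_i,y_j\rangle=-\langle s_j,y_i\rangle$ for all $i,j$. Let $h=j-i\in[1,N]$ and $u_h=\delta V+\log h$, so that $\delta V\le u_h\le(1-2\delta)V$. Again by (4.2),

$$\begin{aligned}
\langle s_i,y_j\rangle&=\frac{2\rho^2h}{\delta^2(1+h^2)}+(1-\delta)\rho\int_\Omega\frac{du}{2(V-u)\cosh(u-u_h)},\\
\langle y_i,y_i-y_j\rangle&=\rho^2\Bigl(1-\frac{(-1)^h}{1+\delta^2h^2}\Bigr)+O(\rho^4)+\rho^2\int_\Omega\frac{V\,du}{(V-u)^2(1+e^{2(u-u_h)})}.
\end{aligned}$$

The interval $\Omega$ contains $[u_h-\delta V,u_h+\delta V]$, and on $\Omega$ we have

$$\Bigl|\frac{V-u_h}{V-u}-1\Bigr|\le\frac{|u-u_h|}{\delta V}.$$

So the first integral equals $(\pi/2+o(1))/(V-u_h)$, uniformly in $h$. In the second integral, replacing $(1+e^{2(u-u_h)})^{-1}$ by the indicator of $\{u<u_h\}$ causes an error of at most $1/(\delta^2V)$. That integral therefore equals $V/(V-u_h)-1+o(1)$, also uniformly in $h$.

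Using $\eta'\le2$, the definition of $V$, and $h/(\delta^2(1+h^2))\ge1/(1+\delta^2h^2)$, we obtain

$$\begin{aligned}
\langle s_i,y_j\rangle&\ge\frac{2\rho^2}{1+\delta^2h^2}+\bigl(1-\delta+o(1)\bigr)\frac{\pi\rho}{2(V-u_h)},\\
\eta'\langle y_i,y_i-y_j\rangle&\le\frac{2\rho^2}{1+\delta^2h^2}+\bigl((1-\delta)^2+o(1)\bigr)\frac{\pi\rho}{2(V-u_h)}.
\end{aligned}$$

Since $\langle s_i,y_i\rangle=0$, it follows for small $\varepsilon$ that

$$\langle\eta'y_i+s_i,y_j-y_i\rangle>0,\qquad0\le i<j\le N. \tag{4.4}$$

In particular the points $y_j$ are distinct.

*The mapping.* Put $a_j=(1-\eta')y_j-s_j$. We have

$$\|y_j\|^2=\frac{\rho^2}\delta+\frac{4\rho^4}{\delta^6}\to0,\qquad\|s_j\|^2=\delta^2+(1-\delta)^3<1.$$

So, for small $\varepsilon$, all $y_j$ and $a_j$ lie in the unit ball $C$ of their finite-dimensional linear span. By the antisymmetry of $\langle s_i,y_j\rangle$,

$$\langle a_i-a_j,y_i-y_j\rangle=(1-\eta')\|y_i-y_j\|^2<(1-\eta)\|y_i-y_j\|^2,\qquad i\ne j.$$

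Hence Lemma 2.3 applies with $k=1-\eta$ and some $\sigma>0$. It gives a Lipschitzian $\eta$-strongly pseudo-contractive $A:C\to C$ with $Ay_j=a_j$. By (4.3) and (4.4), $(y_j)$ is a chain for $A$ with $N$ jumps. Moreover,

$$\eta\varepsilon\log N\to\frac{(1-3\delta)(1-\delta)^2}{(1+\delta)^2}\,\pi,$$

and this exceeds $c$ if $\delta$ is small. Proposition 4.2 proves the first assertion. The limit follows from Lemma 4.1 and Theorem 3.3. □

Lemma 2.3 does not preserve a prescribed modulus. For general $\Phi$ and $w$ we use an explicit extension instead.

**Lemma 4.4** *Let $J$ be a skew-adjoint operator on a Euclidean space, with $\|J\|\le1$. There is a monotone $8$-Lipschitzian mapping $B$ on that space such that $\|Bx\|\le4$ for all $x$, and $Bx=Jx$ for $\|x\|\le1$.*

*Proof.* With $r=\|x\|$, put

$$Bx=\begin{cases}Jx,&r\le1,\\ r(2-r)Jx+3(r-1)x/r,&1\le r\le2,\\ 3x/r,&r\ge2.\end{cases}$$

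This mapping is continuous. Since $Jx\perp x$ and $r^2(2-r)\le2$, we have $\|Bx\|\le4$. Off the spheres $r=1$ and $r=2$, its derivative has norm at most $1+4+3=8$.

The quadratic form of the derivative is clearly nonnegative for $r<1$ and for $r>2$. For $1<r<2$, write $v=\alpha x/r+v^\perp$ with $v^\perp\perp x$, and put $\beta=\|v^\perp\|$. Then

$$\langle B'(x)v,v\rangle\ge3\alpha^2+\frac{3(r-1)}r\beta^2-2r(r-1)|\alpha|\beta\ge0,$$

because $r^3(r-1)\le9$. Integration along segments proves the lemma. □

**Theorem 4.5** *Suppose that on $(0,2]$ the function $\Phi(t)/t^2$ is nondecreasing and at most $1/8$, and that $w$ is a modulus with $w(t)\ge\min\{300t,2\}$. Let $0<\varepsilon<2^{-8}$. Then there is a Lipschitzian generalized $\Phi$-pseudo-contractive self-mapping $A$ of a Euclidean unit ball, admitting $w$, such that every stable method for $A$ satisfies*

$$\log\bigl(1+N_\varepsilon(x(T))\bigr)\ge2^{-13}\int_{16\varepsilon}^{1/16}\frac{w(t)}{\Phi(t)}\,dt$$

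*for some finite convex combination $T$ of metric projections. In particular, (1.5) holds.*

*Proof.* Put $\mu(t)=8\Phi(t)/t^2$ for $0<t\le2$ and $\mu(t)=1$ for $t>2$. This function is nondecreasing, with values in $(0,1]$. Let $r_k=2^{-k}$ for $8\le k\le K$, where $K$ is determined by $\varepsilon<r_K\le2\varepsilon$. Define

$$\eta_k=\mu(8r_k),\qquad\Delta_k=\frac{w(r_k)-w(r_{k+1})}{32}\ \ (k<K),\qquad\Delta_K=\frac{w(r_K)}{32},$$

$$m_k=1+\Bigl\lfloor\frac{\Delta_k}{4\eta_kr_k}\Bigr\rfloor,\qquad M_k=4m_k\eta_kr_k.$$

Then $\Delta_k\le M_k\le\Delta_k+4r_k$, and so

$$\sum_{l\ge k}M_l\le\frac{w(r_k)}{32}+8r_k. \tag{4.5}$$

Let $H_k$, $J_k$ and $x^k_j$ be given by Lemma 2.4 with $m=m_k$, and let $B_k$ be the mapping of Lemma 4.4 for $J_k$. On $H=\bigoplus_kH_k$ let $P=\bigoplus_kP_k$, where $P_k$ is the metric projection onto the ball of radius $r_k$ about $0$ in $H_k$. Thus $P$ is the metric projection onto the product of these balls. Put $Q=I-P$ and

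$$\nu(s)=\int_1^2\mu(4s\xi)\,d\xi\quad(s>0),\qquad\nu(0)=0,\qquad Gv=\nu(\|v\|)v.$$

The function $\nu$ is nondecreasing, satisfies $\mu(4s)\le\nu(s)\le1$ for $s>0$, and equals $1$ for $s\ge\frac12$. The function $s\nu(s)=\int_s^{2s}\mu(4\xi)\,d\xi$ is $2$-Lipschitzian, hence so is $G$. Finally, for $x=(x_k)\in H$, define

$$\mathcal Fx=G(Qx)+\bigl(\eta_kP_kx_k\bigr)_k+\bigl(M_kB_k(x_k/r_k)\bigr)_k,\qquad A=I-\mathcal F. \tag{4.6}$$

Let $C$ be the unit ball of $H$.

*Range and modulus.* We have

$$Ax=(I-G)(Qx)+\bigl((1-\eta_k)P_kx_k\bigr)_k-\bigl(M_kB_k(x_k/r_k)\bigr)_k.$$

By the properties of $\nu$ and by (4.5), the three terms have norms at most $\frac12$, $2^{-7}$ and $\frac38$. Thus $A(C)\subset C$.

Let $x,y\in C$ and $d=\|x-y\|>0$. The first two terms contribute at most $4d$ to $\|Ax-Ay\|$. In the third term, each coordinate with $r_k\ge d$ has Lipschitz constant at most $8M_k/r_k\le w(d)/(4d)+64$. The coordinates with $r_k<d$ together contribute at most $8\sum_{r_k<d}M_k\le w(d)/4+64d$. Therefore

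$$\|Ax-Ay\|\le\tfrac12w(d)+132d.$$

This is at most $w(d)$ if $d\le1/150$. For larger $d$ we have $w(d)=2$. So $A$ admits $w$.

*Pseudo-contractivity.* As $\langle Qx,Px-Py\rangle\ge0$ and $\langle Qy,Py-Px\rangle\ge0$, we have $\langle G(Qx)-G(Qy),Px-Py\rangle\ge0$. Also, for all $v,v'$,

$$\begin{aligned}
2\langle Gv-Gv',v-v'\rangle&=\bigl(\nu(\|v\|)+\nu(\|v'\|)\bigr)\|v-v'\|^2\\
&\quad+\bigl(\nu(\|v\|)-\nu(\|v'\|)\bigr)\bigl(\|v\|^2-\|v'\|^2\bigr)\\
&\ge\nu(\|v-v'\|/2)\,\|v-v'\|^2.
\end{aligned}$$

The $P_k$ are firmly nonexpansive and the $B_k$ are monotone. Thus, with $d_Q=\|Qx-Qy\|$,

$$\langle\mathcal Fx-\mathcal Fy,x-y\rangle\ge\tfrac12\nu(d_Q/2)\,d_Q^2+\sum_k\eta_k\|P_kx_k-P_ky_k\|^2.$$

If $d_Q\ge d/2$, the first term is at least $\mu(d)d^2/8=\Phi(d)$. Otherwise $\|Px-Py\|^2\ge d^2/4$. The coordinates with $r_k<d/8$ account for at most $\sum4r_k^2\le d^2/12$ of this quantity, and the others have $\eta_k\ge\mu(d)$. The sum is then at least $\mu(d)d^2/6\ge\Phi(d)$. So $A$ is generalized $\Phi$-pseudo-contractive.

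*The chain.* Put $m=\sum_km_k$. Consider the $2^m$ points $(r_kx^k_{j_k})_k$ of $C$, ordered lexicographically by $(j_8,\dots,j_K)$. Their mutual distances are at least $r_K>\varepsilon$, and $Q$ vanishes on them. Let $z$ precede $z'$, with indices $(i_k)$ and $(j_k)$. By (4.6) and Lemma 2.4,

$$\langle\mathcal Fz,z'-z\rangle=\sum_k\eta_kr_k^2\Bigl(\langle x^k_{i_k},x^k_{j_k}\rangle-1+2\operatorname{sgn}(j_k-i_k)\Bigr).$$

If $k$ is the first position where the indices differ, this is at least $\eta_kr_k^2-3\sum_{l>k}\eta_lr_l^2\ge0$. So the points form a chain with $2^m-1$ jumps.

*The count.* Put $\varphi_k=\eta_kr_k=\Phi(8r_k)/(8r_k)$. Since $\varphi_{k+1}\le\varphi_k/2$ and $\Delta_k\le4m_k\varphi_k$,

$$\sum_k\frac{w(r_k)}{\varphi_k}=32\sum_l\Delta_l\sum_{k\le l}\frac1{\varphi_k}\le64\sum_l\frac{\Delta_l}{\varphi_l}\le256m.$$

Moreover $\int_{8r_k}^{16r_k}w/\Phi\le16w(r_k)/\varphi_k$ and $8r_K\le16\varepsilon$. Hence $\int_{16\varepsilon}^{1/16}w/\Phi\le2^{12}m$. As $\log2^m\ge m/2$, Proposition 4.2 gives the assertion. Together with Lemma 4.1 and Theorem 3.5, it yields (1.5). □

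## 5 Applications

We first read off from (1.5) which hypotheses on $A$ allow a polynomial bound.

**Corollary 5.1** *(a) Let $\Phi$ and $w$ be as in Theorem 4.5. Then $\mathcal N_{\Phi,w}(\varepsilon)$ is bounded by a power of $1/\varepsilon$ as $\varepsilon\to0$ if and only if*
$$\sup_{0<t\le2}\frac{w(t)}t<\infty\qquad\text{and}\qquad\inf_{0<t\le2}\frac{\Phi(t)}{t^2}>0.$$

*(b) Let $\Phi(t)=\eta t^q$ and $w(t)=\min\{Lt^\gamma,2\}$, where $q\ge2$, $0\le\gamma\le1$, $q>1+\gamma$, $0<\eta\le2^{-1-q}$ and $L\ge300$. Then $\log\mathcal N_{\Phi,w}(\varepsilon)$ has exact order $\varepsilon^{-(q-1-\gamma)}$ as $\varepsilon\to0$.*

*Proof.* The function $tw(t)/\Phi(t)$ is the product of the positive nonincreasing functions $w(t)/t$ and $t^2/\Phi(t)$. If both are bounded, the upper bound in (1.5) is $O(\log(1/\varepsilon))$. Otherwise the product tends to infinity as $t\to0$, and the lower bound divided by $\log(1/\varepsilon)$ tends to infinity. This proves (a). Part (b) follows by evaluating the integrals. □

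The two conditions in (a) say that the operators $\mathcal F$ are uniformly Lipschitzian and strongly monotone, as in [19]. Weakening either one makes the worst case superpolynomial.

We now turn to the iteration (1.3), which is Algorithm 4.1 of [18] for a single mapping $T$. We assume that $\lambda_n,\theta_n\in(0,1]$ and

$$\lambda_n(1+\theta_n)\le1,\qquad\frac{\lambda_n}{\theta_n}\to0,\qquad\sum_n\lambda_n\theta_n=\infty,\qquad\theta_n\to0. \tag{5.1}$$

The first three conditions amount to (S1) and (S2) of [18]. The last is not listed there, but it cannot be omitted. If $\theta_n\equiv1$, $T\equiv0$ and $A\equiv u\ne0$, then the iterates tend to $u/2\notin F(T)$. We therefore prove the convergence that we need directly.

**Theorem 5.2** *(a) In the setting of Section 4 and under (5.1), the iteration (1.3) with a fixed starting point in $C$ is a stable method. Hence it obeys the lower bounds of Theorems 4.3 and 4.5.*

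*(b) Let $0<\eta\le1$, $\lambda_n=\frac12n^{-\alpha}$ and $\theta_n=n^{-\beta}$, where $0<\beta<\alpha$ and $\alpha+\beta<1$. Let $\mathcal M(\varepsilon)$ be the supremum of the number of $\varepsilon$-jumps of (1.3), over all problems with $\eta$-strongly pseudo-contractive $A$ and all starting points in $C$. Then*
$$\lim_{\varepsilon\to0}\varepsilon\log\mathcal M(\varepsilon)=\frac\pi\eta.$$

*Proof.* The iterates stay in $C$, and

$$x_{n+1}=x_n-\lambda_n\bigl((I-T)x_n+\theta_n\mathcal Fx_n\bigr),\qquad\|x_{n+1}-x_n\|\le4\lambda_n.$$

(a) Condition (M1) follows by induction on $n$. Put $y^*=y^*(T)$ and $\sigma_n=\|x_n-y^*\|$. Nonexpansiveness gives $\langle x-Tx,x-y^*\rangle\ge\frac12\|x-Tx\|^2$, and therefore

$$\sigma_{n+1}^2\le\sigma_n^2-2\lambda_n\theta_n\Bigl[\frac{\|x_n-Tx_n\|^2}{2\theta_n}+\langle\mathcal Fx_n,x_n-y^*\rangle-\frac{8\lambda_n}{\theta_n}\Bigr].$$

Fix $\delta>0$. At every $x\in F(T)$ with $\|x-y^*\|\ge\delta$ we have $\langle\mathcal Fx,x-y^*\rangle\ge\Phi(\delta)$. By compactness of $C$ and (5.1), the bracket is thus at least $\Phi(\delta)/2$ for all large $n$ with $\sigma_n\ge\delta$. Since $\sum\lambda_n\theta_n=\infty$, we have $\sigma_n<\delta$ infinitely often. Since also $\|x_{n+1}-x_n\|\to0$, it follows that $\limsup\sigma_n\le\delta$. This proves (M2).

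(b) The lower bound follows from (a). For the upper bound, let $z_n$ be the point of the path with $b/(1-b)=\theta_n$. Put $e_n=\|x_n-z_n\|$ and $\gamma_n=\eta\lambda_n\theta_n\le\frac12$. The operator $I-T+\theta_n\mathcal F$ is $\eta\theta_n$-strongly monotone and vanishes at $z_n$. This and (2.1) give

$$\|x_{n+1}-z_n\|^2\le(1-2\gamma_n)e_n^2+16\lambda_n^2,\qquad\|z_{n+1}-z_n\|\le\frac2{\eta n}.$$

Using $(u+v)^2\le(1+\gamma_n)u^2+(1+\gamma_n^{-1})v^2$, we obtain

$$e_{n+1}^2\le(1-\gamma_n)e_n^2+K\gamma_nn^{-2\kappa},\qquad\kappa=\min\Bigl\{\frac{\alpha-\beta}2,\,1-\alpha-\beta\Bigr\}.$$

Here and below, the constants depend only on $\alpha$, $\beta$ and $\eta$. Iterate this inequality from $\lceil n/2\rceil$ to $n$. Since $e_k\le2$ and $\sum_{n/2\le k<n}\gamma_k$ has order $n^{1-\alpha-\beta}$, we get $e_n=O(n^{-\kappa})$.

So $e_n\le\varepsilon^2$ for all $n\ge n_0$, where $n_0=O(\varepsilon^{-2/\kappa})$. For $\varepsilon<\frac12$ it follows that

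$$\mathcal M(\varepsilon)\le n_0+\mathcal N_\eta(\varepsilon-2\varepsilon^2),$$

and Theorem 3.3 completes the proof. □

The examples of Section 4 depend on $\varepsilon$. For one fixed problem, the optimal statement is as follows.

**Corollary 5.3** *Let $0<\eta\le1$.*

*(a) The path of every problem with $\eta$-strongly pseudo-contractive $A$ satisfies $\log(1+N_\varepsilon(y))=o(1/\varepsilon)$.*

*(b) Let $h$ be a positive function with $h(\varepsilon)\to0$ as $\varepsilon\to0$. There is a problem with compact $C$, nonexpansive $T$ and uniformly continuous $\eta$-strongly pseudo-contractive $A$ whose path satisfies $N_{\varepsilon_k}(y)\ge\exp(h(\varepsilon_k)/\varepsilon_k)$ along a sequence $\varepsilon_k\to0$.*

*Proof.* (a) By Theorem 3.3 the path makes finitely many $\varepsilon$-jumps for every $\varepsilon$, so it converges as $b\to0$. Let $R>0$. Since $A$ is continuous, there is $b_0$ such that the points $Ay_b$ with $b\le b_0$ lie in a ball of radius $R$. By (2.1), the path has length at most $2/(\eta b_0)$ on $[b_0,1)$, so it makes $O(1/\varepsilon)$ jumps there. At most one jump straddles $b_0$. Theorem 3.3 now gives $\limsup\varepsilon\log(1+N_\varepsilon(y))\le\pi R/\eta$, and $R$ is arbitrary.

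(b) Rescale the examples of Theorem 4.3 by the factor $2^{-k}$, $k\ge1$. For a sufficiently small $\varepsilon_k<1/k$ with $h(\varepsilon_k)\le2^{-k}$, we obtain a problem $(C_k,A_k,T_k)$ on a Euclidean ball of radius $2^{-k}$ whose path makes at least $\exp(2^{-k}/\varepsilon_k)$ $\varepsilon_k$-jumps.

In the Hilbert direct sum, $C=\prod_kC_k$ is a compact convex subset of the unit ball. The mapping $T=\bigoplus T_k$ is nonexpansive. The mapping $A=\bigoplus A_k$ is $\eta$-strongly pseudo-contractive and continuous, hence uniformly continuous. The $k$-th coordinate of the path of $(C,A,T)$ is the path of $(C_k,A_k,T_k)$, which proves the claim. □

Taking $h(\varepsilon)=\sqrt\varepsilon$ gives a viscosity path with infinite $p$-variation for every finite $p$. By contrast, Theorem 1.1 gives finite $2$-variation for constant $A$.

**Remark 5.4** The setting of [18] includes all reflexive, strictly convex spaces with a uniformly Gâteaux differentiable norm. Over that whole class there is no bound depending only on $\Phi$, $w$ and $\varepsilon$. Indeed, give $\mathbb R^n$ the $\ell_n$-norm, $n\ge2$, and on its unit ball let $A\equiv(\frac12,\dots,\frac12)$ and $T=\operatorname{diag}(1-16^{-k})_{k=1}^n$. With $\theta=b/(1-b)$, the $k$-th coordinate of $y_b$ is $\theta/(2(\theta+16^{-k}))$. It falls from $2/5$ to $1/10$ as $\theta$ decreases from $4\cdot16^{-k}$ to $16^{-k}/4$. So this path makes at least $n$ jumps of size greater than $1/4$.
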